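# Optimal Matrix Gains for Quasi-Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic approximation, the Newton–Raphson gain gives the smallest asymptotic covariance. This paper asks which covariances can be obtained in quasi-stochastic approximation, where the noise is deterministic and quasi-periodic. The attainable set is identified up to its boundary. The optimal scaled mean-square error per coordinate is a mean of the eigenvalues of a single matrix: the *arithmetic* mean for Newton–Raphson gains, the *geometric* mean for fixed matrix gains, and the *harmonic* mean for time-varying gains. The optimal constant in the $1/t$ error bound is also found. These results cover linear models, and nonlinear models with cosine probing.

For linear models no gain gives error $o(1/t)$ uniformly over initial conditions and phases, but this obstruction is one-dimensional. With sinusoidal noise, a matrix gain alone can give any prescribed polynomial rate in all coordinates but one.

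## I. Introduction and Proposed Framework

Quasi-stochastic approximation (QSA) computes a root $\theta^*\in\mathbb R^d$ of $\bar f(\theta):=\mathsf E[f(\theta,\phi)]$, where $\phi$ is uniform on the torus $\Omega=(\mathbb R/2\pi\mathbb Z)^m$. Random samples are replaced by the deterministic signal $\phi(t)=\phi(1)+(t-1)\omega$. With a $d\times d$ matrix gain, the algorithm is
$$
\tfrac{d}{dt}\theta(t)=G(t)f(\theta(t),\phi(t)),\qquad t\ge1. \tag{1}
$$
Denote $A=\partial\bar f(\theta^*)$, $\xi(\phi)=f(\theta^*,\phi)$ and $\nu(t)=t[\theta(t)-\theta^*]$. Let $\xi^I$ be the zero-mean time integral of the noise $\xi$, and set
$$
\eta:=-A^{-1}\xi^I,\qquad \Sigma_*:=\mathsf E[\eta\eta^{\mathsf T}].
$$

Consider the linear model with $G(t)=-MA^{-1}/t$. The coupling theorem of Bernstein et al. [1] shows that
$$
\nu(t)-M\eta(\phi(t))\to0, \tag{2}
$$
provided the eigenvalues of $M$ have real part greater than one. It is remarked in [1] that this constraint makes it difficult to minimize the constant $\bar\sigma=\limsup\|\nu(t)\|$.

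The Newton–Raphson choice $M=gI$ gives covariance $g^2\Sigma_*$, which tends to $\Sigma_*$ as $g\downarrow1$. In stochastic approximation, the analog of $\Sigma_*$ is a lower bound in the matrix order, of Cramér–Rao type [2]. *What takes the place of this bound in QSA?*

### A. Contributions

*a) Analysis.* Let $r_1^2,\dots,r_d^2$ be the eigenvalues of $\Sigma_*^{-1}S$, with $r_i\ge0$. A bound of the classical type would require $\min_i r_i\ge1$ for every attainable covariance $S$. It is shown here that, up to the boundary, the exact condition is
$$
\prod_i r_i\ge1\quad\text{for gains }H/t,\qquad\quad \frac1d\sum_i r_i\ge1\quad\text{for general gains}.
$$
The optimal constants are as follows. In the last column, the stated quantity is minimized over centered ellipsoids containing the range of $\eta$.

| Gain for large $t$ | Infimum of $\operatorname{tr}S$ | Infimum of $\bar\sigma$ |
|---|---|---|
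| $-gA^{-1}/t$ | $\operatorname{tr}\Sigma_*$ | largest semi-axis |
| $H/t$ | $d(\det\Sigma_*)^{1/d}$ | geometric mean of the semi-axes |
| general | $d^2/\operatorname{tr}\Sigma_*^{-1}$ | harmonic mean of the semi-axes |

Hence Newton–Raphson is optimal in mean square only when $\Sigma_*$ is a multiple of the identity. Its error is at least $\lambda_{\max}(\Sigma_*)$, while the optimum is at most $d^2\lambda_{\min}(\Sigma_*)$. The lower bounds require no smoothness, monotonicity or decay rate of the gain.

*b) Design.* The gains that approach these bounds are explicit. They rotate the initial error into directions where it can be removed with little noise. For linear models, a further construction gives rate $t^{-\rho}$ in $d-1$ coordinates for any $\rho>1$. The price is a constant $\bar\sigma$ of order $\rho$, and this order is necessary.

### B. Literature review

The coupling (2) was extended to nonlinear models with scalar gain in [3], where a bias due to multiplicative noise is identified. Lauand and Meyn [4], [5] showed that the bias vanishes for suitable functions of cosines. Their orthogonality argument motivates Assumption (A4ii) below, and Proposition 3.5 adapts the analysis of [3], [4] to periodic matrix gains. Newton–Raphson gains are proposed for policy evaluation in [1], [3], and for extremum seeking in [6]. The optimal matrix gain, and a lower bound over all gains, do not seem to have been obtained before.

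Averaging the output of (1) gives rate $t^{-2+\delta}$ [4]. This uses an additional state, so it is not subject to the bounds obtained here. These concern $\theta(t)$ itself, which in on-line applications is the parameter applied to the system. Theorem 3.8 exceeds the rate of [4] in $d-1$ coordinates of the linear model, without additional state.

Several tools are borrowed. Lemma 3.6(i) is a case of Horn's theorem [7], known as the geometric mean decomposition [8]. Moving Lyapunov exponents by rotations goes back to Millionshchikov [9]; see [10] for stabilization of systems with negative trace. The sensitivity to exponentially small couplings used in Theorem 3.8 was discovered by Perron [11]. The determinant argument in Appendix A is in the spirit of Bode's sensitivity integral.

*Organization.* Section II gives two examples. The main results are in Section III, with the longer proofs postponed to the Appendix. Section IV concludes.

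## II. Motivational Examples

### A. Quasi Monte-Carlo

Two integrals are to be computed together, using $f(\theta,\phi)=y(\phi)-\theta$ with $\omega=1$ and
$$
y(\phi)=\theta^*+\sqrt2\,(100\cos\phi,\ \sin\phi)^{\mathsf T}.
$$
Here $A=-I$ and $\Sigma_*=\operatorname{diag}(10^4,1)$. For $g>1$, compare the scalar gain $g/t$ with $H/t$, where
$$
H=\frac g{101}\begin{bmatrix}2&-990\\ 9.9&200\end{bmatrix}.
$$
Both eigenvalues of $H$ equal $g$, yet $H\Sigma_*H^{\mathsf T}=100g^2I$. Mixing the two computations reduces the mean-square error by a factor of 50.

The three optimal mean-square errors are $10001$, $200$ and approximately $4$. The optimal values of $\bar\sigma$ are approximately $141$, $14.1$ and $2.8$.

### B. Gradient-Free Optimization

The first gradient-free algorithm of [1] uses $f(\theta,\phi)=-p(\phi)J(\theta+\varepsilon p(\phi))$, where $p_i(\phi)=\sqrt2\cos\phi_i$ after a shift of phase. Take $J(\theta)=J_0+\frac12\sum q_i\theta_i^2$ with $J_0\ne0$ and $q_i>0$. Then $A=-\varepsilon\operatorname{diag}(q_i)$, and $\varepsilon^2\Sigma_*\to J_0^2\operatorname{diag}((q_i\omega_i)^{-2})$ as $\varepsilon\to0$.

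To leading order, the three optimal mean-square errors are $(J_0/\varepsilon)^2$ times
$$
\sum_i(q_i\omega_i)^{-2},\qquad d\prod_i|q_i\omega_i|^{-2/d},\qquad \frac{d^2}{\sum_i(q_i\omega_i)^2}.
$$
For comparable frequencies, Newton–Raphson is limited by the smallest curvature of $J$. The optimum is governed by the largest.

## III. Convergence Analysis

### A. Assumptions

The following are in force throughout.

**(A1)** The entries of $\omega$ are linearly independent over the rationals. The ODE $\dot x=\bar f(x)$ has a globally asymptotically stable equilibrium $\theta^*$, and $A$ is invertible.

**(A2)** The function $\xi$ is bounded and Borel. The derivative $\partial_\theta f$ is continuous on $\mathbb R^d\times\Omega$, and locally Lipschitz in $\theta$, uniformly in $\phi$.

**(A3)** There is a continuous zero-mean function $\xi^I$ on $\Omega$ satisfying
$$
\xi^I(\phi+\omega t)-\xi^I(\phi)=\int_0^t\xi(\phi+\omega s)\,ds\qquad\text{for all }\phi,\ t,
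$$
and $\Sigma_*$ is positive definite.

**(A4)** One of the following holds:

(i) The model is linear: $f(\theta,\phi)=A(\theta-\theta^*)+\xi(\phi)$.

(ii) The model is even: $f(\theta,-\phi)=f(\theta,\phi)$.

Periodic signals are the case $m=1$. Condition (A4ii) holds whenever the probing signal is a function of $\{\cos\phi_i\}$. It implies that $\xi^I$ is odd, because $\xi^I(\phi)+\xi^I(-\phi)$ is continuous, constant along the dense orbits of the flow, and has zero mean. Consequently, in either case of (A4),
$$
\mathsf E[\partial_\theta f(\theta^*,\phi)\,H\xi^I(\phi)]=0\qquad\text{for every matrix }H. \tag{3}
$$

Fix an open ball $B$ centered at $\theta^*$, of any radius. A gain is a locally bounded measurable function of time. It is called **admissible** if $\nu(t)$ is bounded, uniformly over $t\ge1$, $\theta(1)\in B$ and $\phi(1)\in\Omega$. If (A4i) fails, it is also required that $G(t)\to0$. A gain is **fixed** if $G(t)=H/t$ for all large $t$, and **Newton–Raphson** if moreover $H=-gA^{-1}$ for a scalar $g$.

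The same gain must serve for each initial phase. Equivalently, it must serve for each of the models $f(\theta,\cdot+\phi)$, which share the same $A$ and $\Sigma_*$. Without this requirement, one could design for known noise by imposing $G(t)\xi(\phi(t))=0$.

Performance is measured by
$$
\bar\sigma:=\limsup_{t\to\infty}\ \sup_{\theta(1),\phi(1)}\|\nu(t)\|,\qquad
\bar\Sigma_\theta:=\lim_{T\to\infty}\frac1T\int_1^T\mathsf E[\nu(t)\nu(t)^{\mathsf T}]\,dt. \tag{4}
$$
Norms are Euclidean, and in expectations $(\theta(1),\phi(1))$ is uniform on $B\times\Omega$. In all proofs we take $\theta^*=0$.

### B. Variance

For $S\succeq0$ denote $R_S:=(\Sigma_*^{-1/2}S\,\Sigma_*^{-1/2})^{1/2}$.

**Theorem 3.1.** *Under (A1)–(A4) the following hold.*

*(i) If an admissible gain has covariance $\bar\Sigma_\theta=S$, then $\operatorname{tr}R_S\ge d$. Conversely, each $S\succ0$ with $\operatorname{tr}R_S>d$ is the covariance of an admissible gain. This gain equals $H(\log t)/t$ for large $t$, with $H$ smooth and periodic.*

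*(ii) If a fixed admissible gain has covariance $S$, then $\det R_S\ge1$. Conversely, each $S\succ0$ with $\det R_S>1$ is the covariance of such a gain.*

*(iii) The infima of $\operatorname{tr}\bar\Sigma_\theta$ over admissible Newton–Raphson, fixed, and general gains are, respectively,*
$$
\operatorname{tr}\Sigma_*,\qquad d(\det\Sigma_*)^{1/d},\qquad d^2/\operatorname{tr}\Sigma_*^{-1}.
$$

*For the gains constructed in (i) and (ii), the covariance limit in (4) holds on every sample path, without the expectation.*

The lower bounds rest on three lemmas. For an admissible gain, define probability measures $\mu_T$ on $\mathbb R^d\times\Omega$ and scalars $\tau_T$ by
$$
\int h\,d\mu_T=\frac1{\log T}\int_1^T\mathsf E[h(\nu(t),\phi(t))]\,\frac{dt}t,\qquad
\tau_T=\frac{-1}{\log T}\int_1^T\operatorname{tr}(G(t)A)\,dt.
$$
These measures are supported in a common compact set, and their second marginal is uniform.

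The first lemma states that *every* admissible gain satisfies (2) in an averaged sense. Its proof is in Appendix A.

**Lemma 3.2.** *For any admissible gain there are a sequence $T_n\to\infty$, a probability measure $\mu$ and a matrix $M$ such that $\mu_{T_n}\to\mu$ weakly, $\tau_{T_n}\to\operatorname{tr}M$, and*
$$
\mathsf E_\mu[\nu\mid\phi]=M\eta(\phi)+c,\qquad c:=\mathsf E_\mu[\nu]. \tag{5}
$$
*For a fixed gain, $M=-HA$.*

The second lemma is the cost of forgetting the initial condition.

**Lemma 3.3.** *Suppose the gain is admissible, and the image of $B$ under $\theta(1)\mapsto\theta(T)$ has volume $O(T^{-p})$, uniformly in $\phi(1)$. Then $\liminf\tau_T\ge p$. In particular, $\operatorname{tr}M\ge d$ in Lemma 3.2.*

*Proof.* For each phase this map is injective and $C^1$. By Liouville's formula, its Jacobian determinant is $\exp\int_1^T\operatorname{tr}(G\,\partial_\theta f)\,dt$. The change of variables formula and Jensen's inequality give
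$$
\int_1^T\operatorname{tr}\big(G(t)\,\mathsf E[\partial_\theta f(\theta(t),\phi(t))]\big)\,dt\le-p\log T+O(1).
$$
Under (A4i) the expectation is $A$. Otherwise it is $A+O(1/t)$, and the error contributes $o(\log T)$ because $G(t)\to0$. Admissibility implies the volume bound with $p=d$. ∎

The third is elementary for linear models. The general case is proved in Appendix C.

**Lemma 3.4.** *For a fixed admissible gain, each eigenvalue of $M=-HA$ has real part at least one.*

The upper bounds require a coupling result for periodic gains, proved in Appendix B, and a supply of such gains.

**Proposition 3.5.** *Let $M(u)$ be smooth and periodic, or constant, and suppose that $\frac d{du}x=[I-M(u)]x$ is exponentially stable. Then there are $\alpha>0$ and $T_0$ for which the gain*
$$
G(t)=\alpha I\quad(t<T_0),\qquad G(t)=-\frac1tM(\log t)A^{-1}\quad(t\ge T_0)
$$
*is admissible, and $\nu(t)-M(\log t)\eta(\phi(t))\to0$ uniformly on $B\times\Omega$.*

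**Lemma 3.6.** *Let $R$ be symmetric and positive definite.*

*(i) There is an orthogonal matrix $O$ such that every eigenvalue of $RO$, and hence of $OR$, equals $(\det R)^{1/d}$.*

*(ii) If $\operatorname{tr}R>d$, there is a smooth periodic $O(u)\in SO(d)$ for which $\frac d{du}x=[I-RO(u)]x$ is exponentially stable. The same statement holds with $O(u)R$ in place of $RO(u)$.*

*Proof.* (i) Any invertible matrix $F$ can be written $U\Delta V^{\mathsf T}$, with $U,V$ orthogonal and $\Delta$ upper triangular with constant diagonal $\gamma=|\det F|^{1/d}$. Indeed, $\gamma$ lies between the extreme singular values, so $\|Fv\|=\gamma$ for some unit vector $v$. Complete $v$ and $Fv/\gamma$ to orthonormal bases, and apply induction to the remaining diagonal block. For $F=R$, the choice $O=VU^{\mathsf T}$ gives $RO=U\Delta U^{\mathsf T}$.

(ii) We may assume $R=\operatorname{diag}(r_i)$. For $i<d$, let $J_i$ be rotation by $\pi/2$ in the plane of coordinates $i,i+1$, and the identity on its complement. On this plane $(RJ_i)^2=-r_ir_{i+1}I$. Hence, with $s_i=\pi/(2\sqrt{r_ir_{i+1}})$, the matrix $\exp(-s_iRJ_i)$ exchanges axes $i$ and $i+1$ and preserves the others. The product $\Pi$ of these $d-1$ matrices permutes the axes in a single cycle.

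Let $O(u)$ equal $I$ for time $\ell$, then $J_1$ for time $s_1$, and so on through $J_{d-1}$. With $s=\sum s_i$, the transition matrix over this period is $e^{\ell+s}\Pi e^{-\ell R}$. It also permutes the axes in a single cycle, so its $d$th power is a multiple of $I$. All of its eigenvalues therefore have modulus
$$
e^s\,|\det\Pi|^{1/d}\exp\big(\ell[1-\operatorname{tr}R/d]\big),
$$
which is less than one for large $\ell$.

Since $SO(d)$ is connected, $O$ can be made smooth and periodic by modifying it on an arbitrarily small part of each period. Stability is preserved, because the transition matrix is continuous in the $L^1$ norm of the coefficients.

Finally, the transition matrix over a period for $I-O(-u)^{\mathsf T}R$ is the transpose of that for $I-RO(u)$. This gives the last claim. ∎

*Proof of Theorem 3.1.* Consider first the lower bounds. Convergence of Cesàro averages implies convergence of logarithmic averages to the same limit. Hence (5) and Jensen's inequality give
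$$
S=\mathsf E_\mu[\nu\nu^{\mathsf T}]\succeq M\Sigma_*M^{\mathsf T}.
$$
With $N=\Sigma_*^{-1/2}M\Sigma_*^{1/2}$ this reads $R_S^2\succeq NN^{\mathsf T}$. By Lemma 3.3,
$$
\operatorname{tr}R_S\ge\operatorname{tr}(NN^{\mathsf T})^{1/2}\ge\operatorname{tr}N=\operatorname{tr}M\ge d.
$$
For a fixed gain, Lemma 3.4 gives $\det R_S\ge|\det M|\ge1$. For a Newton–Raphson gain it gives $g\ge1$, and so $S\succeq\Sigma_*$.

For the converses, apply Lemma 3.6 to $R_S$ and set
$$
M(u)=\Sigma_*^{1/2}R_S\,O(u)\,\Sigma_*^{-1/2},
$$
with $O$ constant in case (ii). Proposition 3.5 applies, and $M(u)\Sigma_*M(u)^{\mathsf T}=S$ for every $u$. The time average of $M(\log t)[\eta\eta^{\mathsf T}(\phi(t))-\Sigma_*]M(\log t)^{\mathsf T}$ vanishes for each phase. This follows from Lemma A.1 and integration by parts, since $\frac d{dt}M(\log t)=O(1/t)$. Thus the covariance is $S$ on every sample path.

In (iii), the first value is approached by $M=gI$ as $g\downarrow1$. The second follows from $\operatorname{tr}S\ge d(\det S)^{1/d}$, with equality when $S$ is a multiple of $I$. The third follows from the Cauchy–Schwarz inequality,
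$$
(\operatorname{tr}R_S)^2=\big(\operatorname{tr}[\Sigma_*^{-1/2}\cdot\Sigma_*^{1/2}R_S]\big)^2\le\operatorname{tr}\Sigma_*^{-1}\cdot\operatorname{tr}S,
$$
with equality when $R_S$ is a multiple of $\Sigma_*^{-1}$. ∎

### C. Peak error

The same lemmas solve the minimization problem raised in [1]. Consider the ellipsoids centered at the origin that contain $\eta(\Omega)$, and denote their semi-axes by $a_1,\dots,a_d$. Taking infima over these ellipsoids, define
$$
\sigma_{\rm N}=\inf\max_i a_i,\qquad
\sigma_{\rm G}=\inf\Big(\prod_i a_i\Big)^{1/d},\qquad
\sigma_{\rm H}=\inf\frac d{\sum_i a_i^{-1}}.
$$
All three are positive, since $a_i^2\ge\lambda_{\min}(\Sigma_*)$.

**Theorem 3.7.** *The infima of $\bar\sigma$ over admissible Newton–Raphson, fixed, and general gains are $\sigma_{\rm N}$, $\sigma_{\rm G}$ and $\sigma_{\rm H}$, respectively.*

*Proof.* We have $\|\nu\|\le\bar\sigma$ almost surely under $\mu$. By (5) and continuity, $\|M\eta(\phi)+c\|\le\bar\sigma$ for all $\phi$. Under (A4i), the mean $\mathsf E[\theta(t)]$ solves a homogeneous linear ODE with zero initial condition, so $c=0$. Under (A4ii), $\eta$ is odd. In either case $\|M\eta(\phi)\|\le\bar\sigma$ for all $\phi$.

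Let $R=(M^{\mathsf T}M)^{1/2}+\varepsilon I$ and $\sigma=\bar\sigma+\varepsilon\max\|\eta\|$. The ellipsoid $\{x:\|Rx\|\le\sigma\}$ contains $\eta(\Omega)$, and its semi-axes are $\sigma/\lambda_i(R)$. Their harmonic mean is $d\sigma/\operatorname{tr}R\le d\sigma/\operatorname{tr}M$. Letting $\varepsilon\downarrow0$ and applying Lemma 3.3,
$$
\bar\sigma\ge\frac{\operatorname{tr}M}d\,\sigma_{\rm H}\ge\sigma_{\rm H}. \tag{6}
$$
By Lemma 3.4, $\det R\ge1$ for a fixed gain, and $R\succeq I$ for a Newton–Raphson gain. These give the other two lower bounds.

Conversely, let $\{x:\|R_0x\|\le1\}$ contain $\eta(\Omega)$, with $R_0\succ0$. If $\sigma$ exceeds the harmonic mean of its semi-axes, then $R=\sigma R_0$ has trace greater than $d$. Apply Proposition 3.5 with $M(u)=O(u)R$ from Lemma 3.6(ii). Since $\|M(u)\eta\|=\|R\eta\|\le\sigma$, we obtain $\bar\sigma\le\sigma$.

If $\sigma$ exceeds the geometric mean, then $\det R>1$ and Lemma 3.6(i) provides a fixed gain with $\bar\sigma\le\sigma$. Finally, $M=gI$ with $g>1$ gives $\bar\sigma=g\sigma_{\rm N}$. ∎

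### D. Faster rates in all but one direction

Theorem 3.7 excludes a uniform rate of $o(1/t)$. However, the constraint in Lemma 3.3 is on a trace, and a single row of the gain can meet it.

**Theorem 3.8.** *Suppose that $d\ge2$, the model is linear, and $\xi$ is a trigonometric polynomial. Fix $\rho>1$ and a line $\mathcal L$ through $\theta^*$.*

*(i) There is a smooth admissible gain $G(t)=O(1/t)$ such that*
$$
\operatorname{dist}(\theta(t),\mathcal L)=O(t^{-\rho})\quad\text{uniformly on }B\times\Omega, \tag{7}
$$
*and $\bar\sigma\le C_d\,\rho\,\sigma_{\rm N}$, where $C_d$ depends only on $d$. The gain depends only on $A$, $\rho$ and the direction of $\mathcal L$.*

*(ii) Every admissible gain satisfying (7) has $\bar\sigma\ge d^{-1}[1+(d-1)\rho]\,\sigma_{\rm H}$.*

The proof uses the following lemma, established in Appendix D.

**Lemma 3.9.** *For $\rho>1$ there is a smooth matrix function $M(u)$, $u\ge0$, such that:*

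*(a) $\|M(u)\|\le C_d\rho$, and each derivative of $M$ is bounded.*

*(b) Rows $2,\dots,d$ of $M$, and of each of its derivatives, are $O(e^{-\rho u})$.*

*(c) The solution of $\frac d{du}\Psi=-M\Psi$, $\Psi(0)=I$, is $O(e^{-\rho u})$.*

*Proof of Theorem 3.8.* Choose orthonormal coordinates in which $\mathcal L$ is the first axis, and let $G(t)=-M(\log t)A^{-1}/t$. Denote $\eta_0=-A^{-1}\xi$, and let $\eta_{k+1}$ be the zero-mean time integral of $\eta_k$, so that $\eta_1=\eta$. The algorithm becomes $\frac d{dt}\theta=t^{-1}M(\eta_0-\theta)$.

Define $\Gamma_1=M$ and $\Gamma_{k+1}=k\Gamma_k-\Gamma_k'-M\Gamma_k$. By induction, each $\Gamma_k$ is bounded along with its derivatives, and satisfies (b). Fix an integer $n>C_d\rho$ and write
$$
\theta(t)=\sum_{k=1}^nt^{-k}\,\Gamma_k(\log t)\,\eta_k(\phi(t))+e(t).
$$
On differentiating, the sum telescopes and leaves
$$
\tfrac d{dt}e=-t^{-1}Me+t^{-n-1}\Gamma_{n+1}\eta_n.
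$$
By (a), $\|\Psi(\log t)^{-1}\|\le t^{C_d\rho}$. The derivative of $\Psi(\log t)^{-1}e(t)$ is therefore integrable, and (c) gives $e(t)=O(t^{-\rho})$, uniformly on $B\times\Omega$.

Together with (b) this proves (7). It also shows that $\nu=M\eta+o(1)$, so the bound on $\bar\sigma$ follows from (a).

For (ii), admissibility and (7) imply the hypothesis of Lemma 3.3 with $p=1+(d-1)\rho$. The claim follows from the first inequality in (6). ∎

## IV. Conclusion

The limit on accuracy in QSA comes from the need to contract the volume of the initial conditions. This imposes one scalar constraint on the covariance: on a determinant for fixed gains, and on a trace in general.

The results are asymptotic, and the near-optimal gains require knowledge of $A$ and of the noise statistics. The period in Lemma 3.6(ii) is measured on the scale $\log t$ and can be long. The harmonic mean is thus best read as a limit of performance, and the fixed gains as the more practical designs.

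Several questions remain:

(i) Which covariances on the boundaries in Theorem 3.1 are attained?

(ii) The lower bounds in Theorem 3.1 hold for vanishing gains without (A4). What is the optimum when the bias in (3) is not zero?

(iii) Which rates in Theorem 3.8 are possible for nonlinear models?

## Appendix

Denote $D\psi=\omega\cdot\nabla\psi$, so that $\frac d{dt}\psi(\phi(t))=D\psi(\phi(t))$. Let $\tilde A(\phi)=\partial_\theta f(0,\phi)-A$.

**Lemma A.1.** *Each zero-mean trigonometric polynomial equals $D\psi$ for a trigonometric polynomial $\psi$. If $h$ is continuous with zero mean and $\varepsilon>0$, there is a trigonometric polynomial $\hat h$ with $\sup\|h-D\hat h\|\le\varepsilon$.*

*Proof.* Divide the $k$th Fourier coefficient by $i\,k\cdot\omega$, which is nonzero for $k\neq0$ by (A1). The second claim then follows from the Weierstrass approximation theorem. ∎

### A. Proof of Lemma 3.2

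Let $\chi$ be a zero-mean trigonometric polynomial with values in $\mathbb R^d$. Choose $\psi$ with $D\psi=-\chi$, and denote $C_\chi=\mathsf E[\eta\chi^{\mathsf T}]$. This matrix is invertible when $\chi$ is close to $\eta$.

The process $\xi^I(\phi(t))\psi(\phi(t))^{\mathsf T}$ has constant mean. Differentiating gives
$$
\mathsf E[\xi\psi^{\mathsf T}]=\mathsf E[\xi^I\chi^{\mathsf T}]=-AC_\chi.
$$
The matrix $X(t)=\mathsf E[\theta(t)\psi(\phi(t))^{\mathsf T}]$ is $O(1/t)$, and for almost every $t$,
$$
\tfrac d{dt}X=G\,\mathsf E[f(\theta,\phi)\psi^{\mathsf T}]-t^{-1}\mathsf E[\nu\chi^{\mathsf T}]. \tag{8}
$$

*Vanishing gain.* Suppose that $G(t)\to0$, which includes every fixed gain. Since $f(\theta(t),\phi(t))=\xi(\phi(t))+O(1/t)$, the first term on the right of (8) is $-GAC_\chi+o(1/t)$. Integration yields
$$
\int\nu\chi^{\mathsf T}\,d\mu_T=M_TC_\chi+o(1),\qquad M_T:=\frac{-1}{\log T}\int_1^TG(t)A\,dt.
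$$
Taking $C_\chi$ invertible shows that $M_T$ is bounded. Any limit point $(\mu,M)$ of $(\mu_T,M_T)$ satisfies $\mathsf E_\mu[(\nu-M\eta)\chi^{\mathsf T}]=0$ for every $\chi$, which is (5). The other claims follow from the definition of $M_T$.

*Linear model with arbitrary gain.* Choose $T_n\to\infty$ with $\mu_{T_n}\to\mu$, and suppose $C_\chi$ is invertible. By (8), the matrix $P=C_\chi-X$ satisfies
$$
\tfrac d{dt}P=GAP+t^{-1}\mathsf E[\nu\chi^{\mathsf T}].
$$
For large $t$ we have $P^{-1}=C_\chi^{-1}+O(1/t)$, and hence
$$
\tfrac d{dt}\log|\det P|=\operatorname{tr}(GA)+t^{-1}\operatorname{tr}\big(C_\chi^{-1}\mathsf E[\nu\chi^{\mathsf T}]\big)+O(t^{-2}).
$$
Since $\log|\det P|$ converges, $\tau_{T_n}$ has a limit $\tau$, and
$$
\operatorname{tr}\big(C_\chi^{-1}\mathsf E_\mu[\nu\chi^{\mathsf T}]\big)=\tau. \tag{9}
$$
The value $\tau$ does not depend on $\chi$. By density, (9) holds for every zero-mean $\chi\in L^2$ with $C_\chi$ invertible.

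Write $\mathsf E_\mu[\nu\mid\phi]=c+M\eta+w$, where $\mathsf E[w]=0$ and $\mathsf E[w\eta^{\mathsf T}]=0$. The choice $\chi=\eta$ in (9) gives $\operatorname{tr}M=\tau$. The choice $\chi=\eta+\Sigma_*w$ also has $C_\chi=\Sigma_*$, and gives $\operatorname{tr}M+\mathsf E\|w\|^2=\tau$. Thus $w=0$. ∎

### B. Proof of Proposition 3.5

Denote $u=\log t$, $H(u)=-M(u)A^{-1}$, and $b=\nu-M\eta=\nu-H\xi^I$. For $t\ge T_0$ and $\|\theta\|\le1$, a Taylor expansion of $f$ gives
$$
\tfrac d{du}b=(I-M)b+H\tilde A(\phi)b+h(u,\phi)+O\big(\|\theta\|(1+\|b\|)\big), \tag{10}
$$
where
$$
h(u,\phi)=(H-H')\xi^I(\phi)+H\,\partial_\theta f(0,\phi)\,H\xi^I(\phi).
$$
By (3), $h$ is a finite linear combination of continuous zero-mean functions of $\phi$, with coefficients that are smooth and periodic in $u$.

*Local estimate.* Fix $\varepsilon\in(0,\frac12)$. Lemma A.1 provides $\hat A(\phi)$ and $\hat h(u,\phi)$, smooth and periodic, with $\|\tilde A-D\hat A\|\le\varepsilon$ and $\|h-D\hat h\|\le\varepsilon$. Set
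$$
z=b-t^{-1}\big[H\hat A(\phi)b+\hat h(u,\phi)\big].
$$
Recall that $\frac d{du}=t\frac d{dt}$. The derivative of the subtracted term is $H(D\hat A)b+D\hat h$, up to an error of at most $C_\varepsilon t^{-1}(1+\|b\|)$. By (10), there is $t_\varepsilon$ such that, whenever $t\ge\max(T_0,t_\varepsilon)$ and $\|\theta\|\le\varepsilon$,
$$
\|z-b\|\le\varepsilon(1+\|b\|),\qquad \big\|\tfrac d{du}z-(I-M)z\big\|\le C\varepsilon(1+\|z\|).
$$
The time $t_\varepsilon$ is independent of $T_0$. The constants $C,C_0,C_1,C_2,\kappa$ are independent of both $\varepsilon$ and $T_0$.

The transition matrix for $I-M$ from $u_1$ to $u\ge u_1$ is bounded by $C_0e^{-2\kappa(u-u_1)}$, for some $\kappa>0$. Suppose that $C_0C\varepsilon\le\kappa$ and $t_1\ge\max(T_0,t_\varepsilon)$. Variation of constants and Gronwall's inequality then give
$$
\|b(t)\|\le C_1\big[(t_1/t)^\kappa\|b(t_1)\|+\varepsilon\big], \tag{11}
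$$
as long as $\|\theta\|\le\varepsilon$ on $[t_1,t]$.

Take $t_1=T_0\ge t_\varepsilon$. On the same interval, (11) implies
$$
\|\theta(t)\|\le C_2\,\frac{1+T_0\|\theta(T_0)\|}{t},\qquad\text{with }C_2\ge1.
$$
If $\|\theta(T_0)\|+1/T_0<\varepsilon/C_2$, then $\|\theta\|$ never reaches $\varepsilon$, and this bound holds for all $t\ge T_0$. In particular $\theta(t)\to0$ uniformly. We may then apply (11) with any smaller $\varepsilon$ and a larger $t_1$, to conclude that $b(t)\to0$ uniformly.

*Initial phase.* Global asymptotic stability is uniform on bounded sets. Hence there is $s>0$ such that each solution of $\dot x=\bar f(x)$ starting in $B$ satisfies $\|x(s)\|<\varepsilon/(2C_2)$. Let $T_0=1+s/\alpha$.

Under (A1)–(A3), the time averages of $f(\theta,\phi(t))$ converge to $\bar f(\theta)$, uniformly in the phase and for $\theta$ in bounded sets. First-order averaging [12, Ch. 4] then gives
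$$
\sup_{1\le t\le T_0}\|\theta(t)-x(\alpha(t-1))\|\to0\quad\text{as }\alpha\to0,
$$
uniformly on $B\times\Omega$, where $x(0)=\theta(1)$. The conditions on $T_0$ and $\theta(T_0)$ therefore hold for small $\alpha$. ∎

### C. Proof of Lemma 3.4

Suppose that $M$ has an eigenvalue with real part less than one. Choose $r<1$ so that $L=rI-M$ has an eigenvalue with positive real part, and none on the imaginary axis. Solving Lyapunov equations on the stable and unstable subspaces gives a symmetric matrix $Q$ and a vector $v$ with
$$
L^{\mathsf T}Q+QL\succeq I,\qquad v^{\mathsf T}Qv>0.
$$

Fix the phase, and let $\delta(t)$ be the difference of two solutions starting in $B$. By admissibility and (A2), for large $t$,
$$
\tfrac d{du}\delta=[-M+H\tilde A(\phi)+O(1/t)]\,\delta,
$$
uniformly over the pair of solutions. With $\hat A$ as in Appendix B, set $z=t^r[I-t^{-1}H\hat A(\phi)]\delta$. For large $t$,
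$$
\big\|\tfrac d{du}z-Lz\big\|\le(C\varepsilon+C_\varepsilon/t)\|z\|.
$$
For small $\varepsilon$, it follows that $z^{\mathsf T}Qz$ is nondecreasing after a time $t_1$ that does not depend on the pair.

The image of $B$ at time $t_1$ is open, so the pair can be chosen with $z(t_1)$ a nonzero multiple of $v$. Then $z^{\mathsf T}Qz$ is bounded away from zero for $t\ge t_1$. This is a contradiction, since admissibility gives $z=O(t^{r-1})$. ∎

### D. Proof of Lemma 3.9

Set $M=0$ on $[0,1]$. The construction proceeds on the intervals $[\ell,2\ell]$, for $\ell=1,2,4,\dots$, each divided into $n_0=6d-5$ equal steps.

Fix a smooth function $\beta\ge0$ with compact support in $(0,1)$ and unit integral. A step that begins at $u_0$ and has *generator* $Y$ is defined by
$$
M(u)=-\frac{n_0}\ell\,\beta\Big(\frac{n_0(u-u_0)}\ell\Big)\,Y.
$$
Its effect is to multiply $\Psi$ on the left by $e^Y$.

Let $E_{ij}$ denote the matrix units, and $\varepsilon=e^{-2\rho\ell}$. Two operations are used.

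*Contraction.* This is one step with generator $-4\rho\ell E_{11}$. It multiplies $x_1$ by $e^{-4\rho\ell}$.

*Exchange with coordinate $i\ge2$.* This consists of five steps, with successive generators
$$
-E_{1i},\qquad 2\rho\ell E_{11},\qquad \varepsilon E_{i1},\qquad -2\rho\ell E_{11},\qquad -E_{1i}.
$$
The middle three steps amplify $x_1$ by $1/\varepsilon$, add $\varepsilon$ times the result to $x_i$, and undo the amplification. Their product is $I+E_{i1}$. The five steps together map $(x_1,x_i)$ to $(-x_i,x_1)$. At all intermediate times, the transition matrix from the start of the exchange has norm at most $8/\varepsilon$.

On $[\ell,2\ell]$, first perform a contraction. Then, for $i=2,\dots,d$, perform the exchange with coordinate $i$ followed by a contraction. Each of the original coordinates is contracted exactly once, so the transition matrix over the interval is $e^{-4\rho\ell}$ times an orthogonal matrix. It follows that $\|\Psi(\ell)\|=e^{-4\rho(\ell-1)}$, and for $u\in[\ell,2\ell]$,
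$$
\|\Psi(u)\|\le8e^{2\rho\ell}e^{-4\rho(\ell-1)}\le8e^{4\rho}e^{-\rho u}.
$$
This is (c). Each generator has norm at most $4\rho\ell$, which gives (a) with $C_d=4n_0\max\beta$. The only generators with a nonzero entry outside the first row are $\varepsilon E_{i1}$, and $\varepsilon\le e^{-\rho u}$ on $[\ell,2\ell]$. This gives (b). ∎
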